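# The Merits of Misplacing Demand Before Optimizing: Constant-Factor Approximations for Reliable Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Facilities sometimes fail, and their customers must then travel to the nearest one that still works. Shen, Zhan, and Zhang (2011) gave a 4-approximation for the resulting location problem when all sites fail with the same probability. To our knowledge, whether a constant factor is possible for site-dependent probabilities has remained open. We show that it is. We give randomized polynomial-time algorithms with ratio 2.73 for the uncapacitated problem and 10.71 for the $k$-median and budgeted problems, without exceeding the budget. As in end-to-end learning, we solve a tractable proxy problem whose inputs are deliberately wrong. The proxy is a tree with fictitious demands. It never underestimates a solution's cost and overestimates it by only a constant factor in expectation, however the failures are correlated. Our ratios are unchanged when failures are driven by a common factor with any fixed number of states. If that factor also drives demand, we show that no $k$-median ratio independent of the number of states is possible unless P = NP.

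## 1 Introduction

A company choosing depot locations cannot assume that every depot will always operate. A cheap site on a flood plain may close far more often than an expensive site on a hill. The *reliable facility location* problem asks for sites that minimize opening cost plus the expected cost of serving each customer from the nearest working site.

The expected cost involves products of failure probabilities. When these probabilities are equal, a customer's cost is a fixed weighted sum of its distances to the first, second, and later open sites, so methods for fault-tolerant location apply. When they differ, the weight of each distance depends on which closer sites are open. The constant-factor guarantees that we know of are confined to the first case.

This paper settles the second. Our approach has a parallel in the analysis of end-to-end learning by Cameron, Hartford, Lundy, and Leyton-Brown (2022). They observe that the inputs to a proxy optimization problem need not be accurate: it is enough that they elicit a good decision, and they can be selected by that decision's true loss. They also identify products of correlated quantities as a place where separately estimated inputs fail.

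We take up the second observation in our model of correlated demand. Our proxy is a tree, on which products of probabilities can be handled by dynamic programming. A random tree that is asked to predict every distance must lose a logarithmic factor on some metrics. We drop that requirement and move demand onto a few customers whose surroundings the tree does represent. A symmetry in how demand moves leaves every customer with its true demand on average.

We obtain three results: (1) a tree proxy with constant expected distortion for every joint distribution of failures; (2) constant-factor algorithms for site-dependent failure probabilities; and (3) upper and lower bounds showing that correlation between demand and failures makes the problem strictly harder to approximate.

Section 2 reviews earlier work, and Section 3 states our results. Section 4 works through an example, Section 5 gives further applications, and Section 6 concludes.

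## 2 Related Work

Snyder and Daskin (2005) studied expected-cost location models with a common failure probability. Berman, Krass, and Menezes (2007) and Cui, Ouyang, and Shen (2010) allowed site-dependent probabilities and developed structural results and computational methods. Shen, Zhan, and Zhang (2011) gave heuristics for the site-dependent problem and their 4-approximation for the uniform one. Lu, Ran, and Shen (2015) considered the worst joint distribution with given marginals, a setting related to the price of correlation of Agrawal et al. (2012).

Uniform failure probabilities lead to fault-tolerant objectives. Guha, Meyerson, and Munagala (2003) obtained a constant factor for the uncapacitated version of these. Hajiaghayi et al. (2016) gave a 93-approximation for fault-tolerant $k$-median, which Byrka, Skowron, and Sornat (2018) extended to ordered weighted averages of distances. Deng (2022) treated matroid and knapsack constraints, with constants above 100. In all of these models, sites are interchangeable as backups. For site-dependent probabilities, the best general guarantee we know is logarithmic. It follows by combining a metric tree embedding (Bartal 1996; Fakcharoenphol, Rao, and Talwar 2004) with a dynamic program.

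Cameron et al. (2022) and Schutte et al. (2025) ask when some input to a proxy elicits the optimal decision. We need such inputs, for approximately optimal decisions, to be found in polynomial time.

Several of our ingredients are borrowed. Demand consolidation comes from Charikar et al. (2002), and random pivoting from Ailon, Charikar, and Newman (2008). Randomly shifted distance scales appear in Krishnaswamy, Li, and Sandeep (2018), among others. Trimming a dynamic program is standard (Woeginger 2000). Our final step for the uncapacitated problem is cost scaling with greedy augmentation (Charikar and Guha 2005; Mahdian, Ye, and Zhang 2006). Our main contribution is Theorem 3.2, which shows that weighted pivoting consolidates demand without bias at every scale, and so yields a constant-distortion proxy.

## 3 Bounding the Gap Between a Tree Proxy and the True Problem

There are $n$ sites and finitely many customers in a metric $d$, and co-location is allowed. Site $i$ has opening cost $f_i\ge0$. Customer $j$ has a random demand $D_j\ge 0$, which it may leave unserved at a penalty of $\pi_j>0$ per unit. We open a set $S$ before learning the random set $Z$ of failed sites. The loss is $\mathcal L(S)=f(S)+C(S)$, where $f(S)=\sum_{i\in S}f_i$ and

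$$C(S)=\sum_j \mathbb E\big[D_j\min\{\pi_j,\ d(j,S\setminus Z)\}\big].$$

In the *uncapacitated* problem every $S$ is feasible. In the *budgeted* problem, sites have sizes $b_i\ge0$ and we require $b(S)\le\beta$. The *$k$-median* problem is the case $f=0$, $b=1$, $\beta=k$. All data are rational.

We model correlation by a weather state $\omega\in\{1,\dots,M\}$, which has probability $p_\omega$. Given $\omega$, site $i$ fails with probability $q_{i\omega}$, independently of the other sites and of the demands. The classical problem with site-dependent probabilities is the case $M=1$. We call demand *uncorrelated* if $\mathbb E[D_j\mid\omega]$ does not depend on $\omega$.

Let $B(j,r)$ be the set of sites at distance at most $r$ from $j$, and let $Q_\omega(A)=\prod_{i\in A}q_{i\omega}$. Integrating the tail of each customer's distance puts the service cost in the form

$$C(S)=\sum_j w_j\int_0^{\pi_j} g_{c(j)}\big(S\cap B(j,r)\big)\,dr. \tag{1}$$

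Here $w_j\ge0$, each customer has a class $c(j)\in\{1,\dots,h\}$, and each $g_c$ is a nonnegative set function that is nonincreasing under inclusion.

With uncorrelated demand, one class suffices: take $w_j=\mathbb E D_j$ and $g=\sum_\omega p_\omega Q_\omega$. In general, we make one copy of each customer per state, with weight $p_\omega\mathbb E[D_j\mid\omega]$ and function $Q_\omega$, so that $h=M$. Equation (1) also holds with $h=1$ for any failure distribution that is independent of demand, with $g(A)=\Pr[A\subseteq Z]$.

**Definition 1 (Tree proxy).** A tree proxy is a list of records $(X,c,W)$, each consisting of a set of sites, a class, and a fictitious demand $W\ge0$. The sets must be laminar: any two are nested or disjoint. The proxy cost of $S$ is

$$T(S)=\sum_{(X,c,W)}W\,g_c(S\cap X).$$

We now construct a random tree proxy. Let $\tau=9/2$ if $h=1$, and $\tau=2^{h+1}$ otherwise. Define

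$$\alpha=1+\frac{2(2^h-1)\tau}{\tau-2^h},\qquad \rho_h=\frac{\alpha(\tau-1)}{\ln\tau}.$$

Then $\rho_1=16.1/\ln 4.5<10.7043$, and $\rho_h<0.97\cdot4^{h+1}$ for $h\ge2$.

Let $a$ be half the smallest number among the positive distances and the penalties. Draw $U$ uniformly from $[0,1)$ and put $\xi=\tau^U$. The radii are $r_0=0$ and $r_\ell=\xi a\tau^{\ell-1}$ for $\ell\ge1$. The weight of customer $j$ at scale $\ell$ is

$$v_{j\ell}=w_j\cdot\text{length}\big([\alpha r_\ell,\alpha r_{\ell+1})\cap[0,\pi_j]\big).$$

Only polynomially many scales carry positive weight.

We maintain a partition of the sites, initially into singletons. For each scale $\ell=0,1,\dots$, and for each class $c$ in turn, we perform the following *round* on the class-$c$ customers with $v_{j\ell}>0$.

1. Let $N(j)$ be the union of the current parts that meet $B(j,r_\ell)$. Call $j$ and $j'$ *neighbors* if $j=j'$ or $N(j)\cap N(j')\ne\emptyset$.
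2. While unassigned customers remain, choose one of them, $j$, with probability proportional to $v_{j\ell}$. Assign to this *pivot* all its unassigned neighbors, including itself. Record $(N(j),c,W_{j\ell})$, where $W_{j\ell}$ is their total weight at scale $\ell$.
3. Merge the parts inside each nonempty set recorded in this round.

Set $W_{j\ell}=0$ when $j$ is not a pivot at scale $\ell$. In any one outcome, the fictitious demands can be far from the true ones. On average they are exact.

**Lemma 3.1.** *For every customer $j$ and scale $\ell$, $\mathbb E[W_{j\ell}\mid\xi]=v_{j\ell}$.*

Proofs are collected in the appendix. The reason for this lemma is that the expected weight moving from $j$ to $j'$ equals the expected weight moving from $j'$ to $j$.

**Theorem 3.2.** *For any cost of the form (1), the construction produces a tree proxy such that, for every set $S$:*

*(i) $C(S)\le T(S)$ in every outcome; and*

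*(ii) $\mathbb E\,T(S)\le\rho_h\,C(S)$.*

For (i), a pivot's set lies close to every customer assigned to it. For (ii), that set contains the pivot's whole ball, and Lemma 3.1 charges each ball correctly on average. The tree may cut the balls of the other customers arbitrarily, since they carry no demand at that scale.

The proxy problem can be solved almost exactly.

**Lemma 3.3.** *Fix $M$. Given a tree proxy for the weather model and $\varepsilon\in(0,1)$, we can minimize $f(S)+T(S)$ subject to $b(S)\le\beta$ within a factor $1+\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.*

Our algorithm draws several proxies, solves each, and keeps the decision with the smallest true loss. This is end-to-end selection over a polynomial sample of proxy inputs. For the uncapacitated problem, we also inflate opening costs beforehand and add sites greedily afterward.

**Theorem 3.4.** *Suppose that $M$ is fixed and demand is uncorrelated. This includes independent failures with arbitrary site-dependent probabilities. There are randomized polynomial-time algorithms that, with probability at least $1-2^{-n}$, achieve ratio*

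*(i) 10.71 for the budgeted problem, and hence for $k$-median; and*

*(ii) 2.73 for the uncapacitated problem.*

Some constant loss is unavoidable. Even without failures, neither problem has an approximation scheme unless P = NP (Guha and Khuller 1999; Jain, Mahdian, and Saberi 2002).

The ratios in Theorem 3.4 do not depend on $M$. This changes when the weather affects demand as well, so that each coefficient of the objective is a product of a demand and an outage indicator that are correlated.

**Theorem 3.5.** *Allow demand to depend on the weather.*

*(i) For each fixed $M$, randomized polynomial-time algorithms achieve ratio $4^{M+1}$ for the budgeted problem and $O(M)$ for the uncapacitated problem.*

*(ii) There is a constant $\kappa>0$ such that, for every sufficiently large fixed $M$, approximating the $k$-median problem within $\kappa\log M$ is NP-hard.*

The reduction in part (ii) resembles the product construction of Cameron et al. (2022), in which two quantities have positive means but their product is always zero. We arrange this between a customer's demand and the failure of the sites meant to serve it.

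Finally, Theorem 3.4 does need $M$ to be fixed, by a standard reduction from set cover.

**Proposition 3.6.** *If $M$ is part of the input, then even with deterministic demand it is NP-hard to approximate the $k$-median problem within any finite factor, or the uncapacitated problem within $(1-\varepsilon)\ln M$ for any fixed $\varepsilon>0$.*

## 4 Worked Example

We illustrate one round by exact calculation. Place sites at $0,2,4,6$ on a line and unit-weight customers at $1,3,5$. Suppose that the radius is 1 and that all parts are singletons. The three balls are $\{0,2\}$, $\{2,4\}$, and $\{4,6\}$, and no laminar family contains them all.

Take $S=\{0,6\}$, with failure probabilities $q$ and $q'$. The probabilities that the three balls contain no working open site sum to $q+1+q'$. The round has three equally likely outcomes.

| First pivot | Fictitious demands at $1,3,5$ | Contribution to $T(S)$ |
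|---|---|---|
| 1 | $2,\ 0,\ 1$ | $2q+q'$ |
| 3 | $0,\ 3,\ 0$ | $3$ |
| 5 | $1,\ 0,\ 2$ | $q+2q'$ |

Every outcome ignores at least one customer. Yet each customer's average demand is 1, and the average contribution is $q+1+q'$. The same equality holds for every $S$ and all failure probabilities.

## 5 Tree Proxies in Other Location Problems

Theorem 3.2 uses only the nonnegativity and monotonicity of $g$, so it applies whenever the tree version of a problem is tractable. We give two examples from the literature.

A planner may know each site's failure probability and nothing about how failures depend on one another. Lu, Ran, and Shen (2015) minimize the worst-case expected loss over all distributions with these marginals.

**Corollary 5.1.** *With deterministic demands, both ratios of Theorem 3.4 hold for the worst-case expected loss over all failure distributions with given marginals.*

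In fault-tolerant problems, a customer pays $\sum_{t=1}^R\lambda_t\,d_t(j,S)$, where $d_t(j,S)$ is its distance to the $t$-th nearest open site and $|S|\ge R$ is required. Ordered weighted average $k$-median has $R=k$. Uniform fault-tolerant median problems have $\lambda_t=1$.

**Corollary 5.2.** *There are randomized polynomial-time 10.71-approximations for metric ordered weighted average $k$-median with any nonnegative weights, and for uniform fault-tolerant median under a knapsack constraint or a matroid constraint.*

The earlier constants known to us are 93 for the first problem with general nonincreasing weights (Byrka, Skowron, and Sornat 2018), and above 100 for the other two (Deng 2022).

## 6 Conclusions

Reliable facility location with site-dependent failure probabilities admits constant-factor approximations, with or without a hard budget. The proof replaces the instance by a tree whose demands are wrong in each outcome and right on average. For a fixed number of weather states, correlation among failures leaves our ratios unchanged, while correlation with demand forces the $k$-median ratio to grow with that number.

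We do not claim that our constants are tight, and the two bounds in Theorem 3.5 are far apart. Our results also do not cover capacities, or the limit on backup sites per customer that Cui, Ouyang, and Shen (2010) allow.

## A Appendix

**Proof of Lemma 3.1.** Condition on $\xi$ and on all earlier rounds, and drop the index $\ell$. The claim is trivial if $v_j=0$.

Write $j'\to j$ for the event that $j'$ is assigned to pivot $j$. Let $A_t$ be the set of unassigned customers before the $t$-th choice, and let $V_t$ be its total weight. For neighbors $j$ and $j'$, the event $j'\to j$ occurs at step $t$ exactly when both lie in $A_t$ and $j$ is chosen. Hence

$$v_{j'}\Pr[j'\to j]=v_jv_{j'}\sum_t\mathbb E\left[\frac{\mathbf 1\{j,j'\in A_t\}}{V_t}\right]=v_j\Pr[j\to j'],$$

where terms with $A_t=\emptyset$ are zero. For non-neighbors, both probabilities vanish. Since $j$ is assigned exactly once,

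$$\mathbb E W_j=\sum_{j'}v_{j'}\Pr[j'\to j]=v_j\sum_{j'}\Pr[j\to j']=v_j.\qquad\square$$

**Proof of Theorem 3.2.**

*Laminarity.* Distinct pivots of one round are not neighbors, so their sets are disjoint. Each nonempty recorded set is a union of current parts and becomes a part in step 3. Parts are never split, so the recorded sets are laminar.

*Diameters.* We claim that, throughout scale $\ell$, every part has diameter at most $(\alpha-1)r_\ell$.

Suppose that all parts have diameter at most $\Delta$ before a round of radius $r$. Every site of $N(j)$ is then within $r+\Delta$ of $j$, so all diameters are at most $2\Delta+2r$ after the round. After at most $h$ rounds, they are at most $2^h\Delta+2(2^h-1)r$.

At scale 0 this bound is zero. For $\ell\ge1$ we have $r_{\ell-1}\le r_\ell/\tau$, so induction gives the bound

$$\left(\frac{2^h(\alpha-1)}{\tau}+2(2^h-1)\right)r_\ell=(\alpha-1)r_\ell.$$

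*Part (i).* Suppose that $j'$ is assigned to $j$ at scale $\ell$. We show that

$$N(j)\subseteq B(j',\alpha r_\ell).$$

This is trivial if $N(j)$ is empty. Otherwise $N(j)$ and $N(j')$ share a part, and this part meets $B(j',r_\ell)$. Thus $N(j)$ contains a site within $r_\ell$ of $j'$. Its diameter is at most $(\alpha-1)r_\ell$, which proves the inclusion.

For every $r\ge\alpha r_\ell$, monotonicity now gives $g_c(S\cap B(j',r))\le g_c(S\cap N(j))$, where $c$ is the common class of $j$ and $j'$. The range $[\alpha r_\ell,\alpha r_{\ell+1})$ therefore contributes at most $v_{j'\ell}\,g_c(S\cap N(j))$ to the term of $j'$ in (1). These ranges partition $[0,\infty)$, and those with $v_{j'\ell}=0$ contribute nothing. Summing over customers and scales gives $C(S)\le T(S)$.

*Part (ii).* Define the nonincreasing function

$$\varphi_j(r)=g_{c(j)}(S\cap B(j,r))\,\mathbf 1\{r<\pi_j\}.$$

A pivot $j$ at scale $\ell$ has $v_{j\ell}>0$, and so $r_\ell<\pi_j$. It also has $N(j)\supseteq B(j,r_\ell)$. Therefore $T(S)\le\sum_{j,\ell}W_{j\ell}\,\varphi_j(r_\ell)$. The radii are determined by $\xi$, so Lemma 3.1 and the definition of $v_{j\ell}$ give

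$$\mathbb E[T(S)\mid\xi]\le\sum_jw_j\,\alpha\Big(r_1\varphi_j(0)+(\tau-1)\sum_{\ell\ge1}r_\ell\,\varphi_j(r_\ell)\Big).\tag{2}$$

For $\ell\ge1$, the radius $r_\ell$ has density $1/(r\ln\tau)$ on $[a\tau^{\ell-1},a\tau^\ell)$. Consequently,

$$\mathbb E\,r_1=\frac{a(\tau-1)}{\ln\tau},\qquad \mathbb E\sum_{\ell\ge1}r_\ell\,\varphi_j(r_\ell)=\frac1{\ln\tau}\int_a^\infty\varphi_j(r)\,dr.$$

By the choice of $a$, the function $\varphi_j$ is constant on $[0,a]$. Taking expectations in (2) gives

$$\mathbb E\,T(S)\le\rho_h\sum_jw_j\int_0^\infty\varphi_j(r)\,dr=\rho_h\,C(S).\qquad\square$$

**Proof of Lemma 3.3.** Records with an empty set contribute a nonnegative constant, which we may ignore. Extend the remaining laminar family to a binary tree of sets, with the single sites as leaves and the set of all sites as root. For a node $X$ and a set $A\subseteq X$, let

$$K_X(A)=f(A)+\sum_{(X',c,W):\ \emptyset\ne X'\subseteq X}W\,g_c(A\cap X').$$

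If $X$ has children $X_1,X_2$ and $A_s=A\cap X_s$, then

$$b(A)=b(A_1)+b(A_2),\qquad Q_\omega(A)=Q_\omega(A_1)\,Q_\omega(A_2),$$

$$K_X(A)=K_{X_1}(A_1)+K_{X_2}(A_2)+\sum_{(X',c,W):\ X'=X}W\,g_c(A).$$

Each $g_c$ is a nonnegative linear combination of the $Q_\omega$.

Let $\eta=\varepsilon/(2n)$. Call two nonnegative numbers *similar* if both are zero, or if both lie in one interval $[(1+\eta)^t,(1+\eta)^{t+1})$ with $t\in\mathbb Z$.

We compute a list of subsets at each node. A leaf lists both of its subsets. An internal node $X$ forms all unions of one set from each child's list. It groups these unions by coordinatewise similarity of the vector $(K_X,Q_1,\dots,Q_M)$, and keeps one set of least size $b$ from each group.

We claim that, for every $A\subseteq X$, the list at $X$ contains a set $A'$ with $b(A')\le b(A)$ whose vector is coordinatewise at most $(1+\eta)^{|X|-1}$ times the vector of $A$. This holds at the leaves. At an internal node, take the union of the sets that the claim provides for $A_1$ and $A_2$. By the identities above, this union has size at most $b(A)$, and its vector is at most $(1+\eta)^{|X|-2}$ times that of $A$. Passing to the set kept from its group costs one more factor of $1+\eta$ and does not increase the size.

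At the root, we return the feasible listed set with the least value of $K_X$. Since $(1+\eta)^n\le1+\varepsilon$, it has the required cost. Every nonzero coordinate lies between $2^{-P}$ and $2^{P}$ for some $P$ polynomial in the input size. Each list therefore has $O(P/\eta)^{M+1}$ entries. $\square$

**Proof of Theorem 3.4(i).** We prove a more general statement. For any number $h$ of classes arising from the weather model, any fixed $\varepsilon\in(0,1)$, and any feasible $S^*$, we can find a feasible $S$ such that, with probability at least $1-2^{-n}$,

$$f(S)+C(S)\le(1+\varepsilon)^3\big(f(S^*)+\rho_h\,C(S^*)\big).\tag{3}$$

To keep all numbers rational and of polynomial length, round $\xi$ up to a multiple of $\varepsilon$. Lemma 3.1, Theorem 3.2(i), and inequality (2) hold for every positive value of $\xi$. The rounding increases each radius by a factor of at most $1+\varepsilon$ and cannot increase $\varphi_j(r_\ell)$. Hence $\mathbb E\,T(S^*)\le(1+\varepsilon)\rho_h\,C(S^*)$.

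Draw a proxy and let $S$ be the output of Lemma 3.3. Then

$$\mathcal L(S)\le f(S)+T(S)\le(1+\varepsilon)\big(f(S^*)+T(S^*)\big).$$

It follows that $\mathbb E\,\mathcal L(S)\le(1+\varepsilon)^2\big(f(S^*)+\rho_h\,C(S^*)\big)$. By Markov's inequality, (3) fails with probability at most $1/(1+\varepsilon)$.

The integrands in (1) are step functions, so $\mathcal L$ can be evaluated exactly in polynomial time. The best of $\lceil n/\varepsilon\rceil$ independent trials therefore satisfies (3) with the stated probability.

For $h=1$ and $\varepsilon=10^{-4}$, we have $(1+\varepsilon)^3\rho_1<10.71$. $\square$

**Proof of Theorem 3.4(ii).** Let $S^*$ be optimal, and write $F^*=f(S^*)$ and $C^*=C(S^*)$. Fix $\delta\ge1$. Apply (3) with opening costs $\delta f$, and then add all sites of zero cost. This gives a set $S_0$ with

$$f(S_0)+\frac{C(S_0)}{\delta}\le(1+\varepsilon)^3\Big(F^*+\frac{\rho_hC^*}{\delta}\Big).\tag{4}$$

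Start from $S=S_0$, and write $\gamma_i=C(S)-C(S\cup\{i\})$ for the current gain of site $i$. While some site has $\gamma_i>f_i$, add a site outside $S$ that maximizes $\gamma_i/f_i$. We show that the final set $S_1$ satisfies

$$\mathcal L(S_1)\le f(S_0)+\frac{C(S_0)}\delta+F^*\ln\delta+\Big(1-\frac1\delta\Big)C^*.\tag{5}$$

If $F^*=0$, then $S^*\subseteq S_0$ and $C(S_0)\le C^*$. In this case (5) follows from $\mathcal L(S_1)\le\mathcal L(S_0)$. Assume now that $F^*>0$.

In each realization, a customer's saving from adding all of $S^*$ equals its largest saving from adding one site of $S^*$. So the excess $x=C(S)-C^*$ always satisfies

$$x\le C(S)-C(S\cup S^*)\le\sum_{i\in S^*\setminus S}\gamma_i.\tag{6}$$

Every site that we add therefore has $\gamma_i/f_i\ge\max\{1,\,x/F^*\}$.

Define the concave differentiable function

$$\psi(x)=\begin{cases}x,&x\le F^*,\\ F^*\big(1+\ln(x/F^*)\big),&x>F^*.\end{cases}$$

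Its derivative is $1/\max\{1,\,x/F^*\}$. By concavity, each addition satisfies

$$\psi(x)-\psi(x-\gamma_i)\ge\psi'(x)\,\gamma_i\ge f_i.$$

Thus $f(S)+\psi(C(S)-C^*)$ never increases. At termination, $\gamma_i\le f_i$ for all $i$, so (6) gives $x\le F^*$ and hence $\psi(x)=x$. It follows that

$$\mathcal L(S_1)\le C^*+f(S_0)+\psi\big(C(S_0)-C^*\big).$$

The tangent to $\psi$ at $\delta F^*$ gives $\psi(x)\le F^*\ln\delta+x/\delta$ for all $x$. This proves (5).

Combining (4) and (5), the approximation ratio is at most

$$(1+\varepsilon)^3\max\Big\{1+\ln\delta,\ \ 1+\frac{\rho_h-1}{\delta}\Big\}.\tag{7}$$

For $h=1$ and $\delta=5.62$, both entries of the maximum are below 2.727. With $\varepsilon=10^{-4}$, the ratio is below 2.73. $\square$

**Proof of Theorem 3.5(i).** Take $h=M$ and $\varepsilon=10^{-4}$. Inequality (3) gives the budgeted bound. Expression (7) with $\delta=4^{M+1}$ gives the uncapacitated bound. $\square$

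**Proof of Theorem 3.5(ii).** We use the gap hardness of bounded-degree vertex cover (see Chlebík and Chlebíková 2006). There is a constant $\mu>0$ for which the following is NP-hard: given a graph $(V,E)$ of maximum degree three and an integer $k$, distinguish a minimum cover of size at most $k$ from one of size at least $k+\mu|E|$. In the second case, every set of at most $k$ vertices leaves at least $\mu|E|$ edges uncovered.

Let $t=\lfloor\log_3(M/2)\rfloor$. At most $4(1+3+\dots+3^{t-1})<M$ other edges lie within distance $t$ of a given edge in the line graph. We can therefore greedily color $E$ with $M$ colors so that edges of equal color are at line-graph distance greater than $t$.

Give every edge length 2. Put a site at each vertex and a customer at the midpoint of each edge. Use shortest-path distances capped at $2t+1$, and set every penalty to $2t+1$.

The weather is a uniformly random color. A customer has demand $M$ when the weather is the color of its edge, and demand zero otherwise. A site works exactly when one of its edges has the weather's color.

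Whenever a customer has demand, both endpoints of its edge work, and they are at distance 1. Every other working site is an endpoint of another edge of the same color, and so is at distance at least $2(t+1)-1=2t+1$. Hence

$$C(S)=|E|+2t\cdot\big|\{\text{edges not covered by }S\}\big|.$$

The optimum is $|E|$ in the first case and at least $(1+2\mu t)|E|$ in the second. Since $t=\Omega(\log M)$, the claim follows. $\square$

**Proof of Proposition 3.6.** Take a set cover instance on the universe $\{1,\dots,M\}$. Create one site per set, all co-located with a single customer of unit demand and penalty $M$. The weather is a uniformly random element, and a site works exactly when its set contains that element. Then $C(S)$ is the number of elements that $S$ leaves uncovered.

The $k$-median optimum is zero exactly when a cover of size at most $k$ exists, which proves the first claim.

With unit opening costs, a cover has loss equal to its size, and any $S$ extends to a cover of size at most $\mathcal L(S)$. The second claim follows because set cover on $M$ elements is NP-hard to approximate within $(1-\varepsilon)\ln M$ (Dinur and Steurer 2014). $\square$

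**Proof of Corollary 5.1.** Let $q_i$ be the marginal failure probabilities. Put $g(A)=\min_{i\in A}q_i$, with $g(\emptyset)=1$. Every distribution with these marginals has $\Pr[A\subseteq Z]\le g(A)$. Equality holds for all $A$ at once if we draw one uniform $Y\in[0,1]$ and set $Z=\{i:Y<q_i\}$. This is the worst-case distribution identified by Lu, Ran, and Shen (2015).

The objective therefore has the form (1) with one class, and (6) holds because the objective is an expectation under a single distribution. In Lemma 3.3, replace the coordinates $Q_\omega$ by $g(A)$ and group by its exact value. It takes at most $n+1$ values and satisfies $g(A_1\cup A_2)=\min\{g(A_1),g(A_2)\}$. The rest of the proof of Theorem 3.4 is unchanged. $\square$

**Proof of Corollary 5.2.** Choose every $\pi_j$ larger than all distances, and put $g(A)=\sum_{t=|A|+1}^R\lambda_t$. For $|S|\ge R$, we have $d_t(j,S)>r$ exactly when $|S\cap B(j,r)|<t$. The objective thus has the form (1) with one class. By the proof of Theorem 3.4(i), it suffices to solve the proxy problem within a factor $1+\varepsilon$.

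For cardinality and knapsack constraints, use the dynamic program of Lemma 3.3, grouping by the exact value of $|A|$ in place of the $Q_\omega$. Cardinalities are then preserved, so any requirement on $|S|$ can be imposed at the root.

For a matroid constraint we have $g(A)=\max\{R-|A|,0\}$. Hence $f+T$ has the form $\sum_X\phi_X(|S\cap X|)$, where the sets $X$ are laminar and each $\phi_X$ is convex. Such a function is M$^\natural$-convex. It can be minimized over the independent sets of a given size in a matroid in polynomial time, by valuated matroid intersection (Murota 2003). We do this for each size at least $R$ and keep the best solution. $\square$
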